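# Agnostic Learning from First Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that answers prompts with $H$ tokens from an alphabet of size $K$, and is told only where its answer first goes wrong. The agent competes with the best of $N$ policies, none of which needs to be accurate. Existing guarantees for this feedback assume a well-specified model, and Mousavi-Hosseini and Erdogdu (2026) asked for optimal algorithms when responses are noisy and non-separable. We determine the minimax $n$-step regret up to constant factors, once $H$ is at least logarithmic and $N$ at least polynomial in the other parameters. If each prompt has one correct response, the regret is $\Theta(\sqrt{Kn\log N/\log K})$, with no dependence on $H$. If the first wrong token is also corrected, it is $\Theta(\sqrt{n\log N})$, as if the whole correct response were shown. With up to $S\ge2$ correct responses, it is $\Theta(\sqrt{SHKn\log N/\log(HK)})$, with or without corrections. Our algorithm adapts the prefix argument from combinatorial cascading bandits. We also obtain nearly tight regret for linear autoregressive models without separability.

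## 1 Introduction

Process supervision [20] trains a reasoning model by marking the first incorrect step of each attempted solution. It can be far more informative than a verdict on the final answer. Finding a hidden sequence of $H$ tokens takes about $K^H$ attempts from verdicts alone, and at most $HK$ attempts when first errors are located [23]. Mousavi-Hosseini and Erdogdu [21] proved a similar gain for linear autoregressive models, assuming that one model predicts every correct token with a margin. They left open the design of optimal algorithms for noisy and non-separable responses.

We study this question in the *agnostic* setting, where nothing is assumed about the accuracy of the policy class. Two obstacles arise. First, the feedback is censored. A policy that errs at the first token on a few prompts is better than one that errs at the last token on all prompts, but its errors are much easier to see. Penalizing observed errors therefore ranks policies incorrectly. Second, an unbiased estimate of the reward requires generating a complete correct response, which can be exponentially unlikely. The agnostic guarantees that we know of use only the verdict. They are exponential in $H$ [2] or linear in the number of policies [10].

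Kveton *et al.* [19] met the second obstacle in combinatorial cascading bandits. Their analysis replaces a solution with a prefix that is short enough to be observed often and long enough to preserve the gap. We turn this idea into an estimator. We cut the correct response where its probability under the agent's own mixture of policies drops below a threshold, and reward every policy that reaches the cut. The estimate never undervalues a policy in expectation. It may greatly overvalue some policies, but they have little total weight by the choice of the cut.

Section 2 defines the problem and our algorithm, PrefixHedge. Section 3 gives upper bounds for finite and infinite classes, and a matching lower bound for finite classes. The minimax rates are:

| Correct responses | First error located | First error located and corrected |
|---|---|---|
| $S=1$ | $\sqrt{Kn\log N/\log K}$ | $\sqrt{n\log N}$ |
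| $S\ge2$ | $\sqrt{SHKn\log N/\log(HK)}$ | $\sqrt{SHKn\log N/\log(HK)}$ |

Section 4 shows that the minimax regret in the linear model of [21], with margin $\gamma$ and no separability assumption, is $\tilde\Theta(\sqrt{Kn}/\gamma)$ for every $H$. This settles the statistical side of their question for process rewards. Our algorithm for that model does not run in polynomial time.

## 2 Learning from First Errors

We write $[K]=\{1,\dots,K\}$, use natural logarithms, and let $\min\emptyset=+\infty$. Throughout, $K,N\ge2$.

### 2.1 Setting

A *response* is a string in $[K]^H$, and a *prefix* is a string of length at most $H$. We write $ua$ for prefix $u$ followed by token $a$. We identify a prefix with the set of responses that extend it.

A *policy* $\pi$ gives a distribution $\pi(\cdot\mid x,u)$ over the next token for each prompt $x$ and prefix $u$. The probability that it generates a response in a set $C$ is $\pi(C\mid x)$. The agent knows a class $\Pi$ of $N$ policies.

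At time $t$, the environment chooses a prompt $x_t$ and a nonempty set $Y_t$ of at most $S$ *correct responses*. Both may depend on the past. A prefix is *valid* if some response in $Y_t$ extends it. The agent sees $x_t$, generates a response $y_t$, and earns $r_t=\mathbb 1\{y_t\in Y_t\}$. It observes
$$O_t=\min\{k\in[H]:\ \text{the first $k$ tokens of $y_t$ are not a valid prefix}\}.$$
If the feedback has *corrections* and $O_t<\infty$, the agent is also shown a token that would have been valid at position $O_t$. The environment chooses this token. The *regret* is
$$R(n)=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^n\big[\pi(Y_t\mid x_t)-r_t\big].$$

We distinguish three cases, each with an *effective number of actions* $A$:

- **Corrected:** $S=1$ with corrections, and $A=2$.
- **Unique:** $S=1$ without corrections, and $A=K$.
- **Multiple:** $S\ge2$ with or without corrections, and $A=HK$.

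### 2.2 PrefixHedge Algorithm

The algorithm has a threshold $\theta\in(0,1/3]$ and a learning rate $\eta=\theta\log A/(2A)$. It keeps a distribution $p_t$ over $\Pi$, which is initially uniform. The *mass* of a set of responses at time $t$ is
$$P(C)=\sum_{\pi}p_t(\pi)\,\pi(C\mid x_t).$$
A prefix is *heavy* if its mass is at least $2\theta$, and *light* otherwise. The empty prefix is heavy. Token $a$ is the *leader* of a heavy prefix $u$ if $P(u)-P(ua)<\theta$. A leader satisfies $P(ua)>P(u)/2\ge\theta$, so there is at most one. Each step has three stages.

**Generate.** Define the floors
$$g_k(p)=\begin{cases}p&\text{(corrected)},\\[2pt] \dfrac{p-\min\{p,\theta\}/2}{1-\theta/2}&\text{(unique)},\\[8pt] p-\dfrac{k}{2H}\min\{p,\theta\}&\text{(multiple)}.\end{cases}$$
Let $Q(\text{empty prefix})=1$. For a prefix $u$ of length $k<H$, let
$$\sigma(u)=Q(u)-\sum_{b\in[K]}g_{k+1}(P(ub)),\qquad Q(ua)=g_{k+1}(P(ua))+\frac{\sigma(u)}{K}.\tag{1}$$
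So each child of $u$ receives its floor, and the slack $\sigma(u)$ is spent on uniform exploration. The agent appends token $a$ to prefix $u$ with probability $Q(ua)/Q(u)$.

**Cut.** Let $k$ be the minimum of $O_t$, $H$, and the length of the shortest light prefix of $y_t$. Let $u$ be the first $k-1$ tokens of $y_t$, and $a$ be its $k$-th token. Then $u$ is valid and heavy. The agent *credits* at most one pair $(C_t,q_t)$:

| Case | Condition | $C_t$ | $q_t$ |
|---|---|---|---|
| Corrected | $ub$ is light or $k=H$, where $b$ is the correct token after $u$ | $ub$ | $Q(u)$ |
| Unique | $ua$ is valid, and $u$ has no leader other than $a$ | $ua$ | $Q(ua)$ |
| Unique | $ua$ is not valid, and $a$ is the leader of $u$ | $u\setminus ua$ | $Q(ua)$ |
| Multiple | $ua$ is valid | $ua$ | $Q(ua)$ |

In the first row, the agent knows $b$ because $a$ was either accepted or corrected.

**Update.** Let $\hat r_t(\pi)=\pi(C_t\mid x_t)/q_t$ if a pair is credited, and $\hat r_t(\pi)=0$ otherwise. Set
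$$p_{t+1}(\pi)\propto p_t(\pi)\exp[\eta\,\hat r_t(\pi)].$$

The algorithm evaluates policies only along the response that it generates. One step therefore takes $O(NHK)$ operations.

### 2.3 Exploration with a Base Model

In post-training, the agent often has a base policy $\mu$ that gives correct tokens a probability well above $1/K$ [21]. Fix $\alpha\in(0,1/2]$. Let $Y_t^\alpha$ be the correct responses in which every token has conditional probability at least $\alpha$ under $\mu$.

We make three changes. We divide the slack in (1) according to $\mu(\cdot\mid x_t,u)$, replace $K$ by $1/\alpha$ in the definition of $A$, and discard any credit with $q_t<\theta/(2A)$. Theorem 1 below then holds with $\pi(Y_t^\alpha\mid x_t)$ as the reward of the comparator (Appendix A.4).

## 3 Analysis

Section 3.1 gives the upper bounds and Section 3.2 the lower bound. Section 3.3 interprets them.

### 3.1 Upper Bounds

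**Theorem 1.** *Let $D=A\log N/\log A$. With $\theta=\min\{1/3,\sqrt{2D/(3Sn)}\}$, PrefixHedge satisfies*
$$R(n)\le5\sqrt{SDn}.$$
*Suppose that $S=1$ and that some policy makes at most $L$ mistakes in expectation. With $\theta=\min\{1/6,\sqrt{2D/(3L)}\}$, the expected number of mistakes of PrefixHedge is at most*
$$L+10\sqrt{DL}+24D.$$

*Proof outline.* Appendix A has the details. We first describe what can be credited at a given time.

**Lemma 1.** *Condition on the past, $x_t$, and $Y_t$. There are disjoint sets $C^1,\dots,C^m$ that cover $Y_t$, with $m\le S$, and mutually exclusive events $E^1,\dots,E^m$ with probabilities $q^1,\dots,q^m$, such that:*

*(a) The pair $(C^j,q^j)$ is credited on $E^j$, and nothing is credited outside these events.*

*(b) $q^j\ge\max\{P(C^j)/2,\ \theta/(2A)\}$.*

*(c) Either $P(C^j)<2\theta$, or $C^j$ is a single correct response.*

This is our counterpart of the prefix lemma of Kveton *et al.* [19]. Since the sets cover $Y_t$, part (a) shows that the estimates are optimistic. By part (c), their average bias under $p_t$ is at most $2\theta S$. Part (b) controls their fluctuations through the next lemma.

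**Lemma 2.** *Let $A\ge2$, $p\in[0,1]$, and $q\ge\max\{p/2,\theta/(2A)\}$. Then*
$$\frac q\eta\log\big(1+p(e^{\eta/q}-1)\big)\le p+\theta(1-p).$$

The lemma allows one observation to multiply a weight by as much as $A$, which is how we gain the factor $\log A$ in $D$. The exponential weights argument then gives $R(n)\le2D/\theta+3\theta Sn$. ∎

We now turn to infinite classes. An *example* is a triple $(x,u,a)$ of a prompt, a prefix, and a next token. Let $\mathcal L$ be a learner that maps lists of examples to deterministic policies.

A set of examples $Z$ is *$d$-learnable* if there is no list of $d+1$ examples from $Z$ in which $\mathcal L$ mispredicts every example after training on the preceding ones. The set $Z$ *solves* time $t$ if some $y\in Y_t$ satisfies $(x_t,y_{1:k-1},y_k)\in Z$ for all $k\in[H]$.

**Theorem 2.** *Fix $\mathcal L$ and an integer $d\ge1$. Both bounds of Theorem 1 can be achieved with*
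$$D=3Ad\log(An)/\log A$$
*against every $d$-learnable set $Z$, where the reward of $Z$ at time $t$ is $\mathbb 1\{Z\text{ solves time }t\}$.*

*Proof outline.* We run PrefixHedge over copies of $\mathcal L$, each of which trains at no more than $d$ times. A copy only needs to repair errors that occur before the cut, and the credited set locates these errors. Hence the number of copies does not grow with $H$ when $S=1$. See Appendix B. ∎

Consider a class of deterministic next-token predictors with multiclass Littlestone dimension $d$. The standard optimal algorithm makes at most $d$ mistakes on any sequence labeled by a member of the class [8]. So the graph of every member is $d$-learnable, and Theorem 2 bounds the regret against the class.

### 3.2 Lower Bound

**Theorem 3.** *Let $D=A\log N/\log A$. Suppose that $H\ge6$, $K^{\lfloor H/2\rfloor}\ge5Sn$, and $N\ge(5SAn)^4$. In each of the three cases, there is a class of $N$ deterministic policies such that every agent suffers*
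$$R(n)\ge\tfrac1{320}\min\{n,\sqrt{SDn}\}$$
*in some environment with i.i.d. pairs $(x_t,Y_t)$. For $S\ge2$, this holds even with corrections.*

*Proof outline.* The first half of a response selects one of $m$ branches, and only a few random branches are valid. All policies answer at random, but a hidden policy completes its response correctly whenever its branch is valid. To learn anything, the agent must choose a branch that is both valid and used by the hidden policy. It must then test about $A$ completions. Appendix C bounds the information that it can collect. ∎

### 3.3 Discussion

Theorems 1 and 3 prove the rates in our table, capped at $n$. The upper bounds need no conditions on $H$ or $N$. The lower bound needs some, because regrets of $O(\sqrt{K^Hn\log N})$ [2] and $O(N\log(Nn)+\sqrt{Sn\log N})$ [10] are achievable from verdicts alone. Conversely, verdicts force regret $\Omega(\min\{n,N,K^H\})$, since the agent may have to guess a fixed string. First errors thus give an exponential gain without any accuracy assumption.

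The length of the response matters as soon as two responses can be correct. If the correct response is unique, the acceptance of a token rules out all its alternatives. If it is not, an alternative may branch off at any of $H$ positions, and each must be tried separately.

The proof of Theorem 3 bounds the regret at each time separately. It therefore applies to an agent that explores freely and is judged only on a final policy. Together with online-to-batch conversion, this shows that expected suboptimality $\varepsilon$ requires $\Theta(K\log N/(\varepsilon^2\log K))$ attempts in the unique case, for large enough $H$ and $N$. When $H=1$, the term in $\varepsilon^{-2}$ is free of $K$ [11]. That property does not extend to sequences.

Finally, our upper bounds allow policies to depend on observations that arrive during generation. We can fix the randomness of these observations in advance and treat it as part of the prompt, because the algorithm never looks beyond its own prefix. So Theorem 1 covers episodic decision processes with arbitrary unknown dynamics in which exactly one action per state avoids an observed failure.

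## 4 Linear Autoregressive Models

We apply Theorem 2 to the model of Mousavi-Hosseini and Erdogdu [21]. Let $S=1$, and let $\phi(x,u)$ be known features with $\|\phi(x,u)\|_2\le1$. For $\|w\|_2\le1$ and $\gamma\in(0,1]$, define
$$Z_w=\{(x,u,a):\ \langle w,\phi(x,ua)-\phi(x,ub)\rangle\ge\gamma\ \text{ for all }b\ne a\}.$$
Their margin assumption says that some $Z_w$ solves every prompt. We drop it and measure the regret against the best $Z_w$.

**Theorem 4.** *Without corrections, and for every $H$, some agent has regret at most*
$$\frac{18}{\gamma}\sqrt{\frac{Kn\log(Kn)}{\log K}}.$$
*If $K\ge5$, $\gamma\le1/4$, and $n\ge K/\gamma^2$, then there are features for which every agent has regret at least $\sqrt{Kn}/(620\gamma)$ in some environment.*

*Proof outline.* The upper bound takes $\mathcal L$ to be the Perceptron. The lower bound embeds about $1/\gamma^2$ copies of a hard bandit classification problem. Both are proved in Appendix D. ∎

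Suppose that the margin condition fails on at most $L$ prompts. The second bound of Theorem 2 then gives $L+\tilde O(\sqrt{KL}/\gamma+K/\gamma^2)$ expected mistakes. The leading coefficient of $L$ is one, and $H$ does not appear even in the logarithms.

## 5 Related Work

Two works on process feedback are closest to ours. Xu *et al.* [23] compare verdicts, located errors, corrections, and demonstrations for a hidden sequence of reasoning steps. They assume that the true hypothesis is in their class. Mousavi-Hosseini and Erdogdu [21] analyze efficient policy gradient methods under separability. They count reward queries, whereas we count attempts, and one attempt uses at most $H$ token-level queries.

Jia *et al.* [16] show that outcome and process supervision are polynomially equivalent under coverage and reward realizability. Chen *et al.* [6] separate them in online learning. Horizon-free guarantees are known for learning from complete demonstrations [9, 13]. General agnostic reinforcement learning can require exponentially many episodes [15, 18].

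Our cut comes from Lemma 1 of Kveton *et al.* [19]. There, it appears only in the analysis and depends on the true means of independent items. Their bounds scale with the inverse of the optimal reward, a factor that Wang and Chen [22] later removed. Our cut is made by the algorithm and depends on its own weights, so it needs no stochastic assumption. Awerbuch and Mansour [3] studied adversarial routing over unreliable links.

When $H=S=1$, our problem is bandit multiclass classification [7]. Erez *et al.* [10] determined its regret up to logarithmic factors, and Appendix D adapts their hard instance. Filmus *et al.* [12] proved the realizable mistake bound $\Theta(K\log N/\log K)$. Theorem 1 with $L=0$ shows that the same bound holds for sequences of any length.

PrefixHedge uses the exponential weights update of Exp4 [2]. Optimistically biased estimates appear in implicit exploration [17], and probability thresholds appear in small-loss bounds for contextual bandits [1]. The copies of a learner in Theorem 2 follow Ben-David *et al.* [4] and Hanneke *et al.* [14].

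## 6 Conclusions

We determined the minimax regret of agnostic learning from first errors. With a unique correct response, the regret does not depend on its length, and one corrected token is as useful in the worst case as a full demonstration. With several correct responses, the regret grows as the square root of their number and, up to a logarithm, of their length.

Two limitations remain. PrefixHedge enumerates its policies, and we do not know whether an optimization oracle suffices for the same rates. In addition, our bounds are weak when prompts have exponentially many correct responses. Theorem 3 shows that progress in that regime requires further assumptions.

## A Proof of Theorem 1

Appendix A.1 records properties of the sampling rule. Appendix A.2 analyzes one step, and Appendix A.3 sums over time. Appendix A.4 treats the base model.

Let $\mathbb E_t$ denote expectation given the past, $x_t$, and $Y_t$. Policies may change over time in this proof, provided that each is determined by the past. We use this in Appendix B.

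### A.1 The Sampling Rule

Let $u$ have length $k<H$, and let $T(u)=\sum_b\min\{P(ub),\theta\}$. By subadditivity, $T(u)\ge\min\{P(u),\theta\}$.

Suppose that $Q(u)\ge g_k(P(u))$, which holds for the empty prefix. Since $P(u)=\sum_bP(ub)$, definition (1) gives
$$\sigma(u)\ge\frac{T(u)-\min\{P(u),\theta\}}{2}\qquad\text{(unique)},\tag{2}$$
$$\sigma(u)\ge\frac{(k+1)T(u)-k\min\{P(u),\theta\}}{2H}\ge\frac{\min\{P(u),\theta\}}{2H}\qquad\text{(multiple)}.\tag{3}$$
In the corrected case, $Q=P$ and $\sigma=0$. Thus $\sigma(u)\ge0$ in all cases, and each child of $u$ is also at or above its floor. By induction, $Q$ is a distribution over responses, inequalities (2) and (3) hold for all $u$, and
$$Q(u)\ge g_{|u|}(P(u))\ge P(u)/2.\tag{4}$$

Note that $1/(1-\theta/2)\le1+\theta$. So every complete response $y$ satisfies
$$1-Q(y)\le(1+\theta)(1-P(y))\ \text{ if }S=1,\qquad Q(y)\ge P(y)-\theta/2\ \text{ if }S\ge2.\tag{5}$$

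### A.2 One Step

By Lemma 1(a), and because the sets $C^j$ cover $Y_t$,
$$\mathbb E_t\,\hat r_t(\pi)=\sum_j\pi(C^j\mid x_t)\ge\pi(Y_t\mid x_t).\tag{6}$$

Let
$$\Psi_t=\frac1\eta\log\sum_\pi p_t(\pi)e^{\eta\hat r_t(\pi)},\qquad p^j=P(C^j).$$
By convexity, $e^{zs}\le1+s(e^z-1)$ for $s\in[0,1]$. This inequality, Lemma 1(b), and Lemma 2 yield
$$\mathbb E_t\Psi_t\le\sum_j\frac{q^j}{\eta}\log\big(1+p^j(e^{\eta/q^j}-1)\big)\le\sum_j\big[p^j+\theta(1-p^j)\big].\tag{7}$$

Let $\rho^j=Q(C^j\cap Y_t)$, so that $\sum_j\rho^j=\mathbb E_tr_t$. We bound each summand in (7) using Lemma 1(c).

- If $p^j<2\theta$, the summand is at most $3\theta\le\rho^j+3\theta(1-\rho^j)$, because $3\theta\le1$.
- If $C^j$ is a correct response and $S=1$, then (5) gives
$$(1-\theta)(1-p^j)\ge\frac{1-\theta}{1+\theta}(1-\rho^j)\ge(1-2\theta)(1-\rho^j).$$
So the summand is at most $\rho^j+2\theta(1-\rho^j)$.
- If $C^j$ is a correct response and $S\ge2$, then (5) bounds the summand by $\rho^j+3\theta/2$.

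There are at most $S$ summands. Therefore
$$\mathbb E_t\Psi_t\le\mathbb E_tr_t+3\theta S,\qquad\text{and}\qquad\mathbb E_t\Psi_t\le\mathbb E_tr_t+3\theta(1-\mathbb E_tr_t)\ \text{ if }S=1.\tag{8}$$

### A.3 Summing over Time

We use the usual potential argument [5]. The normalizing constants of the updates telescope, so
$$\exp\Big[\eta\sum_t\Psi_t\Big]=\frac1N\sum_\pi\exp\Big[\eta\sum_t\hat r_t(\pi)\Big].$$
Hence, on every run and for all $\pi$ simultaneously,
$$\sum_t\hat r_t(\pi)\le\frac{\log N}{\eta}+\sum_t\Psi_t.\tag{9}$$

We have $\log N/\eta=2D/\theta$. Taking expectations and applying (6) and (8) gives
$$R(n)\le2D/\theta+3\theta Sn.$$
If $\theta=\sqrt{2D/(3Sn)}$, the right side is $2\sqrt{6SDn}\le5\sqrt{SDn}$. Otherwise $D>Sn/6$, and the claim follows from $R(n)\le n$.

Now let $S=1$, and let $M$ be the expected number of mistakes of the agent. The second part of (8) gives
$$n-L\le2D/\theta+n-M+3\theta M.$$
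For $\theta\le1/6$, we have $1/(1-3\theta)\le1+6\theta\le2$. With the stated choice of $\theta$,
$$M\le L+6\theta L+4D/\theta\le L+2\sqrt{24DL}+24D.$$
Since $2\sqrt{24}<10$, the theorem follows. ∎

### A.4 The Base Model

Inequalities (2)–(5) hold however the slack is divided. The proof of Lemma 1 uses uniform division only through $Q(ua)\ge\sigma(u)/K$. Along responses in $Y_t^\alpha$, we now have $Q(ua)\ge\alpha\sigma(u)$ instead.

So the sets whose credits are retained cover $Y_t^\alpha$ and satisfy Lemma 1(b). This gives (6) with $Y_t^\alpha$ on the right. Discarding credits only removes nonnegative summands from (7), so (8) still holds. Appendix A.3 applies unchanged.

## B Proof of Theorem 2

A *schedule* $J$ is a set of at most $d$ pairs $(t,a)\in[n]\times[A]$ with distinct times. There are at most $(An+1)^d$ schedules. Each keeps a list of examples, initially empty, and its policy is the output of $\mathcal L$ on that list. We run PrefixHedge over these policies.

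The list of $J$ can change only after a time $t$ at which a set is credited and $(t,a)\in J$ for some $a$. We then define a prefix $v$. If $C_t$ is a prefix, let $v=C_t$. Otherwise we are in the unique case, $A=K$, and $C_t=u\setminus uc$ for some $u$ and $c$. Here we let $v=ua$.

If the response of $J$ to $x_t$ does not extend $v$, let $k$ be the first position where they differ. We append $(x_t,v_{1:k-1},v_k)$ to the list. The current policy of $J$ mispredicts this example.

Fix a $d$-learnable set $Z$. If $Z$ solves time $t$, let $y_t^*$ be the lexicographically first response that witnesses this. Let $\hat r_t^*=1/q_t$ if $y_t^*$ exists and belongs to a credited set $C_t$, and let $\hat r_t^*=0$ otherwise. By Lemma 1,
$$\mathbb E_t\,\hat r_t^*=\mathbb 1\{Z\text{ solves time }t\},\qquad\eta\,\hat r_t^*\le\log A.$$

For a given run, we build a schedule $J^*$ in order of time. We add a pair at time $t$ exactly when $\hat r_t^*>0$ and the current response of $J^*$ lies outside $C_t$. If $C_t=u\setminus uc$, its second coordinate is the token of $y_t^*$ after $u$. Otherwise it is $1$.

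In both cases, $v$ is a prefix of $y_t^*$ and $v\subseteq C_t$. So each added pair appends a mispredicted example from $Z$. This can happen at most $d$ times, and hence $J^*$ is a schedule. At all other times, $\hat r_t(J^*)\ge\hat r_t^*$.

Inequality (9) holds for all schedules on every run, so it holds for $J^*$. Thus
$$\sum_t\hat r_t^*\le\frac{d\log A+d\log(An+1)}{\eta}+\sum_t\Psi_t\le\frac{3d\log(An)}{\eta}+\sum_t\Psi_t=\frac{2D}{\theta}+\sum_t\Psi_t.$$
We take expectations, apply (8), and finish as in Appendix A.3. ∎

## C Proof of Theorem 3

### C.1 The Environments

Let $h=\lfloor H/2\rfloor$ and $\ell=H-h\ge3$. We define an integer $s$ and $B$ strings of length $\ell$, which we call *endings*.

- If $S=1$, let $s=1$ and $B=A$. The endings are $a1^{\ell-1}$ for $a\in[B]$.
- If $S\ge2$, let $s=\lfloor S/2\rfloor$ and $B=(\ell-1)(K-1)$. The endings have exactly one token different from $1$, and this token is not in the last position.

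In all cases, $s\ge S/3$ and $\max\{2,A/6\}\le B\le A$. Let
$$\xi=\sqrt{\frac{48ns\log B}{B\log N}},\qquad m=\max\{4s,\lceil\xi\rceil\},\qquad\varepsilon=\frac sm.$$
Since $2\le B\le N$, we have $\xi\le\sqrt{24ns}$ and hence $m\le5Sn$. Therefore $N\ge(mB)^4$, and we can choose $m$ distinct strings of length $h$. We call them *branches*.

The prompt $x_t$ lists $N$ independent uniform pairs $(b_{t,i},o_{t,i})$, each consisting of a branch and an ending. Policy $i$ outputs $b_{t,i}$ followed by $o_{t,i}$.

In environment $0$, we independently draw a uniform set $W_t$ of $s$ branches, a uniform ending $c_t(b)$ for each $b\in W_t$, and a uniform token $z_t$. The responses $b\,c_t(b)$ for $b\in W_t$ are correct. If $S\ge2$, the responses $b\,1^{\ell-1}z_t$ for $b\in W_t$ are also correct. A correction is always the smallest valid token.

Environment $i\in[N]$ is the same, except that $c_t(b_{t,i})=o_{t,i}$ whenever $b_{t,i}\in W_t$. Policy $i$ has expected reward $\varepsilon$ in this environment. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation in environment $i$.

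### C.2 From Responses to Probes

We assign each response a *probe* $(b,o)$. The branch $b$ consists of its first $h$ tokens. If $S=1$, then $o$ is the ending that starts with its next token. If $S\ge2$, then $o$ is the ending that agrees with its last $\ell$ tokens through their first token different from $1$. If no such branch or ending exists, we use a fixed default.

For the probe $(b,o)$ at time $t$, let
$$I_t=\mathbb 1\{b\in W_t,\ c_t(b)=o\}.$$
The feedback is determined by the response and $(W_t,z_t,I_t)$. Indeed, $W_t$ determines the feedback in the first $h$ positions. After a valid branch, $I_t$ determines whether the token that identifies an ending is accepted, and the rest of that ending is known.

This also covers corrections. In the corrected case, $B=2$, so $I_t$ determines $c_t(b)$. If $S\ge2$, then $b1^{\ell-1}$ is valid. So an invalid departure from it is corrected to $1$, and the only valid token after it is $z_t$. We may therefore assume that the agent observes $(W_t,z_t,I_t)$.

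In environment $i$, any response succeeds with conditional probability at most $\varepsilon$. If its probe is not $(b_{t,i},o_{t,i})$, success also requires guessing a uniform ending or the token $z_t$. The probability is then at most $\varepsilon/2$. Hence the expected regret at time $t$ against policy $i$ is at least
$$\frac\varepsilon2\,\mathbb P_i\big(\text{the probe at time $t$ is not }(b_{t,i},o_{t,i})\big).\tag{10}$$

### C.3 Stopped Likelihood Ratios

Let $\Lambda_{t,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the history through time $t$. It changes only when the probe $(b,o)$ has $b=b_{t,i}\in W_t$. Under $\mathbb P_i$, it is then multiplied by $B$ if $o=o_{t,i}$, and by $B/(B-1)$ otherwise. Let
$$\tau_i=\min\{t\ge1:\Lambda_{t,i}\ge\sqrt N\}.$$

Let $F_{t,i}$ be the event that $\tau_i\ge t$ and the probe at time $t$ is $(b_{t,i},o_{t,i})$. Let $G_{t,i}$ be the event that $\tau_i\ge t$ and the branch of the probe is $b_{t,i}$. Define
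$$w_i=\Lambda_{t-1,i}\,\mathbb 1\{\tau_i\ge t\}/N.$$
Then $w_i\le N^{-1/2}$ and $\mathbb E_0\sum_iw_i\le1$. By Jensen's inequality, $\mathbb E_0\|w\|_2\le N^{-1/4}\le1/(mB)$.

Given the past, the prompt and the response have the same law in all environments. So
$$\frac1N\sum_i\mathbb P_i(F_{t,i})=\mathbb E_0\sum_iw_i\,\mathbb 1\{(b_{t,i},o_{t,i})\text{ is the probe at time }t\},$$
and similarly for $G_{t,i}$. The new prompt is independent of $w$. Lemma 3 in Appendix E, applied to pairs and then to branches, gives
$$\frac1N\sum_i\mathbb P_i(F_{t,i})\le\frac2{mB},\qquad\frac1N\sum_i\mathbb P_i(G_{t,i})\le\frac2m.\tag{11}$$

Let $\Lambda_i=\Lambda_{\min\{\tau_i,n\},i}$. The probed branch lies in $W_t$ with conditional probability $\varepsilon$. Also, $\log\frac B{B-1}\le\frac{2\log B}B$ for every integer $B\ge2$. Summing the expected increments and using (11), we get
$$\frac1N\sum_i\mathbb E_i\log\Lambda_i\le n\varepsilon\left(\frac{2\log B}{mB}+\frac{4\log B}{mB}\right)=\frac{6ns\log B}{m^2B}\le\frac{\log N}8.$$

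The negative part of $\log\Lambda_i$ satisfies
$$\mathbb E_i(\log\Lambda_i)^-=\mathbb E_0[\Lambda_i(\log\Lambda_i)^-]\le1/e.$$
On the event $\tau_i\le n$, we have $\log\Lambda_i\ge\frac12\log N$. Markov's inequality for the positive part and $N\ge10^4$ give
$$\frac1N\sum_i\mathbb P_i(\tau_i\le n)\le\frac14+\frac2{e\log N}\le\frac38.\tag{12}$$

### C.4 The Regret

Since $mB\ge8$, inequalities (11) and (12) show that the probe equals $(b_{t,i},o_{t,i})$ with probability at most $1/4+3/8=5/8$, on average over $i$. By (10), the average regret at each time is at least $3\varepsilon/16$.

Finally, $m\le\max\{4s,2\xi\}$. So in some environment,
$$R(n)\ge\frac3{16}\min\left\{\frac n4,\ \sqrt{\frac{nsB\log N}{192\log B}}\right\}\ge\frac3{16}\min\left\{\frac n4,\ \sqrt{\frac{SDn}{3456}}\right\}\ge\frac{\min\{n,\sqrt{SDn}\}}{320}.\qquad∎$$

## D Proof of Theorem 4

**Upper bound.** Let $\mathcal L$ be the multiclass Perceptron. It starts from the zero vector and predicts a token $b$ with the highest score. After a mistake on $(x,u,a)$, it adds $\phi(x,ua)-\phi(x,ub)$ to its vector.

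After $M$ mistakes on examples from $Z_w$, this vector has squared norm at most $4M$ and inner product at least $\gamma M$ with $w$. So $M\le4/\gamma^2$. Theorem 2 with $d=\lfloor4/\gamma^2\rfloor$ proves the claim, because $5\sqrt{12}<18$.

**Lower bound.** Let
$$d=\lfloor1/(4\gamma^2)\rfloor-1\ge\frac1{8\gamma^2},\qquad m=\left\lfloor\sqrt{n/(dK)}\right\rfloor\ge1.$$
Each prompt $(i,j)\in[d]\times[m]$ is shown $mK$ times, in a fixed order. Any remaining steps use a dummy prompt whose correct response is $1^H$.

For each group $i$, independently draw a hidden pair $(j_i,a_i)$ uniformly from $[m]\times\{2,\dots,K\}$. At each non-dummy step, draw a label that is $1$ with probability $1/3$ and otherwise uniform on $\{2,\dots,K\}$. If the prompt is $(i,j_i)$ and the label is not $1$, replace the label by $a_i$. The correct response is the label followed by $1^{H-1}$.

Take orthonormal vectors $e_0$ and $e_{i,j,a}$. Let $\phi(x,u1)=e_0/2$ for all $x$ and $u$. Let $\phi((i,j),a)=e_{i,j,a}$ for first tokens $a\ge2$. All other features are zero. Under
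$$w=\frac{e_0+\sum_ie_{i,j_i,a_i}}{\sqrt{d+1}},$$
the top token always has margin at least $1/(2\sqrt{d+1})\ge\gamma$. So $Z_w$ solves prompt $(i,j_i)$ with probability $2/3$, other prompts $(i,j)$ with probability $1/3$, and the dummy prompt always.

Fix a group $i$. A *trial* is a step in this group where the agent's first token is not $1$. Given the hidden pairs, the past, and the response, the expected regret of any step is nonnegative. It is at least $1/6$ for a trial that misses the hidden pair, because $K\ge5$. It is at least $1/3$ at prompt $(i,j_i)$ if the first token is not $a_i$.

Consider a reference run with the same randomness, in which the labels of group $i$ are never replaced. This run is independent of $(j_i,a_i)$. The two runs agree until a trial at prompt $(i,j_i)$ whose first token is either $a_i$ or the unreplaced label.

Let $k=\lfloor m(K-1)/2\rfloor\ge mK/3$. The probability of such a trial among the first $k$ trials of the reference run is at most
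$$k\left(\frac1{m(K-1)}+\frac2{3m(K-1)}\right)\le\frac56.$$
Outside this event, the agent either makes $k$ trials that miss the hidden pair, or never plays $a_i$ on the $mK$ occurrences of $(i,j_i)$. In both cases, the conditional regrets in group $i$ sum to at least $k/6$.

Each group therefore contributes at least $k/36\ge mK/108$ in expectation. For some choice of the hidden pairs, the total regret is at least
$$\frac{dmK}{108}\ge\frac{\sqrt{dKn}}{216}\ge\frac{\sqrt{Kn}}{620\gamma}.\qquad∎$$

## E Technical Lemmas

**Proof of Lemma 1.** The *cut* of a correct response is its shortest light prefix, or the whole response if it has no light prefix. Every proper prefix of a cut is heavy, and every cut shorter than $H$ is light. So no cut is a proper prefix of another. Distinct cuts are therefore disjoint sets, and each satisfies (c).

*Multiple case.* Let the sets $C^j$ be the distinct cuts, and let $E^j$ be the event that $y_t$ extends $C^j$. On $E^j$, the algorithm stops at $ua=C^j$, which is valid, and credits it.

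Conversely, suppose that $ua$ is valid. Then $k<O_t$, so $ua$ is light or complete, and its proper prefixes are heavy. Hence it is a cut. This proves (a). Part (b) follows from (4) and from
$$Q(ua)\ge\sigma(u)/K\ge\theta/(2HK),$$
which holds by (3) because $u$ is heavy.

*Both cases with $S=1$.* Write the only cut as $vb$, where $b$ is a token. If $y_t$ does not extend $v$, then $k=O_t\le|v|$. The correct token after $u$ then leads to a heavy prefix of length less than $H$, so nothing is credited in the corrected case. Moreover, $ua$ is invalid and $P(u)-P(ua)\ge2\theta$. So $a$ is not a leader, and nothing is credited in the unique case either.

If $y_t$ extends $v$, its next token is either wrong or completes the cut. So the algorithm stops with $u=v$.

*Corrected case.* The set $C^1=vb$ is credited exactly when $y_t$ extends $v$. This has probability
$$q^1=Q(v)=P(v)\ge\max\{P(vb),2\theta\}.$$

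*Unique case.* There are three possibilities.

1. *The prefix $v$ has no leader.* Then $C^1=vb$ is credited exactly when $y_t$ extends $vb$. We claim that $T(v)\ge2\theta$. If every child of $v$ has mass below $\theta$, then $T(v)=P(v)\ge2\theta$. Otherwise one child contributes $\theta$. Since it is not a leader, the other children have total mass at least $\theta$ and contribute at least $\theta$. By (2), $\sigma(v)\ge\theta/2$, so $q^1=Q(vb)\ge\theta/(2K)$. By (4), $q^1\ge P(vb)/2$.

2. *The leader of $v$ is $b$.* Again $C^1=vb$ is credited exactly when $y_t$ extends $vb$. By (4), $q^1\ge P(vb)/2>\theta/2$.

3. *The leader of $v$ is $c\ne b$.* Then $C^1=v\setminus vc$ is credited exactly when $y_t$ extends $vc$. This set contains the correct response and has mass below $\theta$. By (4), $q^1=Q(vc)>\theta/2>P(C^1)/2$.

Parts (a)–(c) hold in each possibility. ∎

**Proof of Lemma 2.** Let $z=\eta/q$. The assumptions give $z\le\log A$ and $pz\le2\eta$. The function
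$$\kappa(s)=\frac{e^s-1-s}{s^2}=\int_0^1(1-v)e^{sv}\,dv$$
is positive and increasing on $\mathbb R$. Let $X$ be Bernoulli with mean $p$. Since $z(X-p)\le z$,
$$\mathbb E\,e^{z(X-p)}\le1+z^2p(1-p)\kappa(z).$$
Taking logarithms and dividing by $z$ gives
$$\frac1z\log\big(1+p(e^z-1)\big)\le p+(1-p)\,pz\,\kappa(z)\le p+(1-p)\,2\eta\,\kappa(\log A).$$
Finally, $\log A\ge1-1/A$ implies
$$2\eta\,\kappa(\log A)=\theta\,\frac{A-1-\log A}{A\log A}\le\theta.\qquad∎$$

**Lemma 3.** *Let $X_1,\dots,X_N$ be independent and uniform on a set of size $k$, and let $w_1,\dots,w_N\ge0$ be fixed. Then*
$$\mathbb E\max_c\sum_iw_i\mathbb 1\{X_i=c\}\le\frac{\|w\|_1}k+\|w\|_2.$$

*Proof.* Let $V_c=\sum_iw_i(\mathbb 1\{X_i=c\}-1/k)$. By independence, $\mathbb EV_c^2\le\|w\|_2^2/k$. Therefore
$$\mathbb E\max_cV_c\le\Big(\sum_c\mathbb EV_c^2\Big)^{1/2}\le\|w\|_2.\qquad∎$$
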